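\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{User-level privacy has no small sufficient statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A sample from a discrete distribution can be replaced by its symbol counts at no
statistical cost, even under item-level differential privacy. User-level privacy is
different. Liu, Suresh, Yu, Kumar and Riley showed that $m$ samples per user reduce the
cost of privacy by a factor $\sqrt m$, and that estimators which see only the counts
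lose this gain. We ask whether another small statistic can take the place of the counts.

We show that none can. Suppose the alphabet has $k\ge m$ symbols and the data of $s$ users
are compressed to $b$ bits by an arbitrary function. Up to logarithmic factors, a pure
private learner that sees only these bits gains at most $\sqrt{1+b/s}$ over the Laplace
mechanism. The same holds under approximate privacy for a single counting query chosen
after the compression. For general $k$, the full gain needs
$\tilde\Omega(\min(m,k))$ bits per user, which is the size of the data.
We give matching upper bounds over a range of gains. A logarithmic slack is unavoidable:
co-occurrence counts of order $D$ gain a factor $\Omega(D)$, so for very small $\eps$
the optimal summary for single queries has size $\exp(\tilde\Theta(\sqrt m))$.

The lower bounds follow from one correlation inequality for restricted private
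estimators, proved by combining fingerprinting with the polynomial method.
\end{abstract}

\section{Introduction}

\subsection{Sufficiency and differential privacy}

A sufficient statistic lets a curator discard the data before knowing what will be asked
of them. We study whether this is still possible when the answers must be private.

There are $s$ users, and each holds $m$ independent samples from an unknown distribution
$p$ on $[k]$. Two distributions $P,Q$ are \emph{$(\eps,\delta)$-indistinguishable} if
$P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$ for all events $E$.

\begin{definition}[\cite{DMNS}]
A randomized estimator is user-level $(\eps,\delta)$-differentially private (DP) if its
output distributions are $(\eps,\delta)$-indistinguishable on every two datasets that
differ only in the samples of one user. The case $\delta=0$ is called pure DP.
\end{definition}

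Item-level privacy protects one sample in place of one user. There the $k$ symbol counts
remain sufficient for every task. Given the counts, one can list the samples in random
order and run any private algorithm, and both its accuracy and its privacy are preserved.
At user level this argument fails, because the random order spreads the samples of one
user over many users. In the rest of the paper, DP means user-level DP.

\subsection{Estimation from a summary}

\begin{definition}
A \emph{$b$-bit summary} is any function $f:([k]^m)^s\to\{0,1\}^b$, where $b\ge1$.
Following \cite{LSYKR}, an estimator is \emph{$f$-restricted} if it is a randomized
function of the value of $f$.
\end{definition}

The summary itself need not be private, additive, or efficiently computable.
We consider two tasks.
\begin{itemize}
\item $f$ \emph{supports learning} if some $f$-restricted $(\eps,0)$-DP estimator $\hat p$
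satisfies $\EE\|\hat p-p\|_1\le\alpha$ for all $p$.
\item $f$ \emph{supports $q$ queries} if, for all sets $A_1,\dots,A_q\subseteq[k]$, some
$f$-restricted $(\eps,\delta)$-DP estimator $y$ satisfies
$\frac1q\sum_i\EE|y_i-p(A_i)|\le\alpha$ for all $p$.
\end{itemize}
In the second task each choice of sets has its own estimator and its own privacy budget,
and only $f$ is shared. Supporting one query is thus a very weak form of sufficiency.

Throughout, $k\ge2$, $0<\eps\le1$ and $\alpha\le\min(10^{-4},m^{-1/2})$. Logarithms are
natural. The notation $\lesssim$ hides absolute constants, and a tilde hides factors
polylogarithmic in the parameters.

\section{Previous results}

Liu et al.\ \cite{LSYKR} introduced the problem of learning $p$ at user level and proved
that pure DP needs $\Omega(k/(m\alpha^2)+k/(\sqrt m\alpha\eps))$ users. With unrestricted
access to the data, $M$ samples per user, and pure DP,
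\begin{equation}\label{eq:known}
\tilde O\left(\nu\left(\frac1{M\alpha^2}+\frac1{\sqrt M\alpha\eps}+\frac1\eps\right)\right)
\end{equation}
users suffice, where $\nu=1$ for one query and $\nu=k$ for learning. The first case follows
from \cite[Theorem 6]{LSYKR}. The second is due to Ghazi et al.\ \cite{GKKMMZ}, and
Kamath et al.\ \cite{KMMMU} attain it in polynomial time. Ghazi et al.\ also show that,
under approximate DP, a saving of about $\sqrt m$ is available for every task. These
algorithms work with the separate records of the users.

The Laplace mechanism needs only the counts, but its privacy term is $\nu/(\alpha\eps)$.
The result closest to ours is \cite[Theorem 1]{LSYKR}, which shows that every learner
restricted to the counts needs $\Omega(k/(\alpha(\eps+\delta)))$ users. Its proof moves
samples between users, which leaves the counts unchanged. That step does not apply to
second moments, clipped sums, robust estimates or general sketches.

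Privacy is also known to increase the space needed by some streaming algorithms.
Dinur et al.\ \cite{DSWZ} prove this under cryptographic assumptions. Epasto, Lyu and
Manurangsi \cite{ELM} prove it unconditionally for continual release of distinct counts and
related statistics. In our model the summary may be computed with unlimited access to the
data, accuracy is needed only on i.i.d.\ inputs, and there is one release.

\section{New results}

Write
\[
\ell=\frac mk+\log k,\qquad L=\log\frac{8kqb}{\eps},
\]
with $q=1$ for learning. Note that $m/\ell=\tilde\Theta(\min(m,k))$.
Our first theorem replaces the counts by an arbitrary summary.

\begin{theorem}\label{thm:learn}
If a $b$-bit summary supports learning, then
\[
s=\Omega\left(\frac{k}{\alpha\eps}\cdot\frac{1}{L^{3/2}\sqrt{\ell\,(1+b/s)}}\right).
\]
\end{theorem}

For $m\le k$, no summary with polylogarithmically many bits \emph{per user} improves on the
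Laplace mechanism by more than logarithmic factors. The next theorem shows the same
behavior under approximate DP, when the summary must serve more than one task.

\begin{theorem}\label{thm:query}
Let $\delta\le\eps/\sqrt q$. If a $b$-bit summary supports $q$ queries, then
\[
s=\Omega\left(\frac{1}{\alpha\eps}\cdot
\frac{1}{L^{3/2}\sqrt{\ell\,(1+b/(s\sqrt q))}}\right).
\]
\end{theorem}

The privacy term of \eqref{eq:known} dominates when $\alpha\ge\eps/\sqrt m$. Rearranging
the two theorems shows what it costs to come within a factor $K$ of that term.

\begin{corollary}\label{cor:all}
If a $b$-bit summary supports learning ($\nu=k$), or one query with $\delta\le\eps$
($\nu=1$), and $s\le K\nu/(\sqrt m\alpha\eps)$, then
$1+b/s=\Omega\big(m/(\ell K^2L^3)\big)$.
\end{corollary}

One user's histogram takes $\tilde O(\min(m,k))$ bits. So once $\min(m,k)$ exceeds the
logarithmic factors, a summary that preserves the optimal number of users is essentially as
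large as the dataset. For example, take $m\ge k$ and $\alpha=\eps/\sqrt m$. Then one query
needs $\tilde\Theta(k/\eps^2)$ bits and learning needs $\tilde\Theta(k^2/\eps^2)$ bits,
whereas the counts take $\tilde O(k)$.

With several queries, a polynomial gap remains under approximate DP at constant $\eps$.
For $\alpha=\eps/\sqrt{qm}$, the bound \eqref{eq:known} and advanced composition \cite{DRV}
answer $q$ queries with $\tilde O(q/\eps^2)$ users. Theorem~\ref{thm:query} gives the
following, for an absolute constant $c>0$.

\begin{corollary}\label{cor:q}
Let $\alpha=\eps/\sqrt{qm}$, $\delta\le\eps/\sqrt q$ and $q\le cm/(\ell K^2L^3)$. If a
$b$-bit summary supports $q$ queries with $s\le Kq/\eps^2$, then
$b=\Omega\big(m\sqrt q/(\ell\eps^2KL^3)\big)$.
\end{corollary}

For $m\ge k$, polylogarithmic $K$ and the largest allowed $q$, this is
$\tilde\Omega(k^{3/2}/\eps^2)$ bits.

We turn to upper bounds. Say that a summary has \emph{gain} $\Gamma$ if it works with
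$\tilde O(\nu/(\alpha\eps\Gamma))$ users. The counts have gain $1$ and the full data have
gain $\sqrt m$. By Theorems~\ref{thm:learn} and~\ref{thm:query}, a gain that exceeds
$\sqrt\ell$ by more than logarithmic factors costs $\tilde\Omega(\Gamma^2/\ell)$ bits per user.

\begin{theorem}\label{thm:upper}
Let $\alpha\ge\eps/\sqrt m$ and $1\le\Gamma\le\sqrt m$. For learning and for one query,
gain $\Gamma$ is attained under pure DP with
\begin{enumerate}
\item[(a)] $\tilde O(\Gamma^2k/m)$ bits per user, if $\Gamma\ge m\alpha$;
\item[(b)] $\tilde O(\Gamma^2)$ bits per user, if $\Gamma\ge\eps/\alpha$.
\end{enumerate}
\end{theorem}

Part (a) matches the lower bound in the dense regime $m\ge k$, and covers all
$\Gamma\ge\sqrt{m/k}$ when $\alpha\le1/\sqrt{mk}$. Part (b) matches it in the sparse
regime $m\le k$, and covers all $\Gamma$ when $\alpha\ge\eps$.

The factor $L$ grows as $\eps\to0$. Our last theorem treats that limit, in which the
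summary is much shorter than the number of users.

\begin{theorem}\label{thm:log}
\begin{enumerate}
\item[(a)] If $b\le s/k$, $\delta\le\eps$, and a $b$-bit summary supports one query, then
\[
s=\Omega\left(\frac1{\alpha\eps}\cdot\frac1{\sqrt\ell\,\log(e+b/(s\eps^2))}\right).
\]
\item[(b)] For odd $D\le\sqrt m/16$ and $\alpha\le D^{-3}$, a summary of
$O(k^DD\log(sm))$ bits supports one query under pure DP with
$s=O\big(1/(m\alpha^2)+1/(D\alpha\eps)\big)$.
\end{enumerate}
\end{theorem}

For example, let $256\le m\le k$, $\exp(-k^{\sqrt m})\le\eps\le k^{-\sqrt m}$,
$\alpha=\eps/\sqrt m$, and let $s$ be a large constant times $1/\eps^2$. Then the smallest
summary that supports one query satisfies
$\sqrt{m/\log k}\lesssim\log(e+b)\lesssim\sqrt m\log k$.

Appendix~\ref{app:ext} extends Theorem~\ref{thm:query} to summaries that use secret
randomness, with $b/\eps$ in place of $b$. It also treats the Gaussian location family, where
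sufficiency fails already with one sample per user.

\section{Lower bounds}

\subsection{A correlation bound for restricted estimators}

Fingerprinting arguments \cite{BUV,DSSUV} show that an accurate output is correlated with
its inputs, and then use privacy to bound the correlation. For a bounded scalar output and a
Gaussian vector $V\in\RR^d$, privacy bounds the correlation with $\ip VX$ by
$O(\eps\sqrt d)$. We replace $d$ by the information that the summary holds about $X$.

\begin{theorem}\label{thm:corr}
Let $X,X'\sim\cN(0,I_d)$, a matrix $V\in\RR^{q\times d}$ of i.i.d.\ standard normals, and
a random variable $\omega$ be independent. Let $T=\tau(X,\omega)$ have mutual information
$I=I(X;T)\le b$, where $b\ge1$. Let $\cM(V,t)$ be distributions on $[-1,1]^q$ such that
$\cM(V,\tau(x,\omega))$ and $\cM(V,\tau(x',\omega))$ are $(\eps,\delta)$-indistinguishable
for all $V,x,x',\omega$, where $\delta\le\eps/\sqrt q$. Draw $Z\sim\cM(V,T)$ and put
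$L_0=\log(8qb/\eps)$. For every diagonal matrix $\Lambda$ with entries in $[0,1]$,
\begin{equation}\label{eq:c1}
\frac1q\,\EE\ip Z{V\Lambda X}\lesssim\eps L_0^{3/2}\big(1+q^{-1/4}\sqrt I\big).
\end{equation}
If $q=1$, then also
\begin{equation}\label{eq:c2}
\EE\ip Z{V\Lambda X}\lesssim\eps\big(\log(e+\sqrt I/\eps)+\sqrt{dI}\big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:corr}. We correlate $X$, at strength $\rho$, with a hidden
direction in the row space of $V$. Let $F(\rho)$ be the resulting shift of the output in that
direction. The quantity to bound is $F'(0)$. Privacy holds for atypical users too, so
$F=O(\eps)$ on a whole interval. The planting leaves the joint law of $X$ and $T$ unchanged,
and the bound on $I$ then forces $F$ to be close to a polynomial of logarithmic degree on a
shorter interval. A bounded polynomial of low degree cannot be steep.

The last step is the polynomial method, as used for quantum counting by Nayak and Wu
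\cite{NW} and for quantum communication by Razborov \cite{Raz}. Applying hypercontractivity
to a random subspace is an idea from Klartag and Regev \cite{KR}.

\subsection{From correlation to the number of users}\label{sec:model}

Fix $1\le d\le k/2$, and name $2d$ of the symbols $(j,\pm)$ for $j\in[d]$. Let $\Phi$ and
$\varphi$ be the standard normal distribution function and density. For $\theta\in\RR^d$ set
\[
p_\theta(j,\pm)=\Phi(\pm\theta_j)/d .
\]
To sample from $p_\theta$, draw a uniform index $j$, draw $G\sim\cN(\theta_j,1)$, and
output $(j,\operatorname{sign}G)$. Let $N_{uj}$ be the number of samples of user $u$ with
index $j$, and let $S_{uj}$ be the sum of $G-\theta_j$ over them. Then $\sum_uS_u$ is the
score: for each function $g$ of the dataset,
\begin{equation}\label{eq:score}
\nabla_\theta\,\EE_\theta[g]=\sum_u\EE_\theta[g\,S_u].
\end{equation}
The users share the $b$ bits of the summary, and so Theorem~\ref{thm:corr} gives the
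following.

\begin{lemma}\label{lem:sum}
Let $\theta$ have any distribution, draw the data from $p_\theta$, and let $V$ be an
independent $q\times d$ standard normal matrix. Let $f$ be a $b$-bit summary. Suppose that for
each $(\theta,V)$, the vector $Z\in[-1,1]^q$ is the output of an $f$-restricted
$(\eps,\delta)$-DP estimator, with $\delta\le\eps/\sqrt q$. With $\ell_d=m/d+\log(2d)$,
\[
\frac1q\sum_u\EE\ip Z{VS_u}\lesssim
\eps sL_0^{3/2}\sqrt{\ell_d\big(1+b/(s\sqrt q)\big)}.
\]
If $q=1$ and $b\le s/d$, the left side is also
$O\big(\eps s\sqrt{\ell_d}\,\log(e+b/(s\eps^2))\big)$.
\end{lemma}

It remains to build a $Z$ with large correlation. For queries, we take the clipped error
on random sets. For learning, we take the logarithm of the probability that the learner's output
lies in a given ball, divided by $d$. This is a function of the summary with sensitivity
$\eps/d$, which accounts for the extra factor $k$ in Theorem~\ref{thm:learn}.
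Appendix~\ref{app:lower} has the proofs.

\section{Algorithms}

\subsection{Summaries for the dense regime}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Split the users into groups of $g=\lceil m/\Gamma^2\rceil$ and store the counts of each
group. This takes $\tilde O(k/g)=\tilde O(\Gamma^2k/m)$ bits per user. List each group's
samples in random order and treat the group as one user with $M=gm$ samples. A change to one
user changes one group, so privacy is preserved. Since $\eps\le\alpha\sqrt M\le\sqrt2$, the
bound \eqref{eq:known} asks for $\tilde O(\nu/(\sqrt M\alpha\eps))$ groups. This is
$\tilde O(\nu/(\alpha\eps\Gamma))$ users.
\end{proof}

\subsection{Summaries for the sparse regime}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Store the first $M=\lceil\Gamma^2\rceil$ samples of each user. Since
$\eps\le\alpha\sqrt M\le1$, the bound \eqref{eq:known} is $\tilde O(\nu/(\alpha\eps\Gamma))$.
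\end{proof}

\subsection{Counts of higher order}

Let $n_i(u)$ be the number of times user $u$ holds symbol $i$. The \emph{order-$D$ counts} of
a set of users are the $k^D$ integers $\sum_un_{i_1}(u)\cdots n_{i_D}(u)$. For
$A\subseteq[k]$, let $x_u$ be the fraction of the samples of user $u$ that lie in $A$. Since
$\sum_in_i(u)=m$, these counts determine $\sum_uP(x_u)$ for every $A$ and every polynomial
$P$ of degree at most $D$.

Algorithm~\ref{alg} uses a Chebyshev polynomial in place of clipping. For odd $D$, the
function $\sin(D\arcsin z)$ is a polynomial of degree $D$. It is bounded by $1$ on $[-1,1]$
and has slope $D$ at $0$. Appendix~\ref{app:alg} gives the analysis.

\begin{algorithm}[h]
\caption{One query from order-$D$ counts}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a set $A$, and the order-$D$ counts of two disjoint groups $U_1,U_2$
of $n$ users each.
\STATE Let $a_0$ be $\frac1n\sum_{u\in U_1}x_u+\mathrm{Lap}(1/(\eps n))$, projected onto $[0,1]$.
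\STATE Let $P(x)=\sin\big(D\arcsin\frac{x-a_0}2\big)$ and
$\mu(a)=\EE\,P(\mathrm{Bin}(m,a)/m)$.
\STATE Let $\hat\mu=\frac1n\sum_{u\in U_2}P(x_u)+\mathrm{Lap}(2/(\eps n))$.
\RETURN the $\hat a\in[0,1]$ with $|\hat a-a_0|\le1/(8D)$ that minimizes $|\mu(\hat a)-\hat\mu|$.
\end{algorithmic}
\end{algorithm}

\section{Conclusion}

The $\sqrt m$ gain of user-level privacy has to be paid for in stored data. Up to
logarithmic factors, a gain $\Gamma>\sqrt\ell$ costs $\Gamma^2/\ell$ bits per user, and the full
gain allows no compression.

Several gaps remain. We do not know the exact cost of intermediate gains outside the ranges of
Theorem~\ref{thm:upper}. We do not know whether the factor $\sqrt q$ in Corollary~\ref{cor:q}
can be raised to $q$, or whether secret randomness can really save a factor $1/\eps$.

\appendix

\section{Proof of Theorem~\ref{thm:corr}}\label{app:corr}

\subsection{Tools}

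We use three facts about standard Gaussian measure \cite[Chapter 11]{OD}. For $\kappa\in L^2$,
let $\kappa_n$ denote its Hermite component of degree $n$.
\begin{itemize}
\item[(G1)] Let $\xi$ be standard normal and $|\rho|<1$. The map
$\kappa\mapsto\EE\,\kappa(\rho\Lambda v+(I_d-\rho^2\Lambda^2)^{1/2}\xi)$, with the result
viewed as a function of $v$, multiplies the Hermite polynomial of multi-index $\beta$ by
$\prod_j(\rho\Lambda_{jj})^{\beta_j}$.
\item[(G2)] If $v,v'$ are standard normal vectors with correlation $\gamma$ and $H=H_n$, then
$\EE H(v)H(v')=\gamma^n\|H\|_2^2$.
\item[(G3)] Hypercontractivity gives $\|\kappa_n\|_2\le\zeta^{-n/2}\|\kappa\|_{1+\zeta}$ for
$0<\zeta\le1$.
\end{itemize}

\begin{lemma}\label{lem:poly}
Let $F(\rho)=\sum_{n\ge0}c_n\rho^n$ with $|c_n|\le MR^n$ for $n\ge1$. If $|F(\rho)|\le\eta$ for
all real $|\rho|\le1/(2R)$, then $|F'(0)|\lesssim R\eta\log(2+M/\eta)$.
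\end{lemma}
\begin{proof}
Truncate the series at degree $N=\lceil\log_2(2+M/\eta)\rceil$. On the interval the tail is at
most $M2^{-N}\le\eta$, so the truncation is bounded by $2\eta$. By Bernstein's inequality, a
polynomial of degree $N$ bounded by $B$ on $[-a,a]$ has derivative at most $NB/a$ at $0$. Hence
$|c_1|\le4R\eta N$.
\end{proof}

\subsection{The planted distribution}

Put $T'=\tau(X',\omega)$, let $Z'\sim\cM(V,T')$, and let $g(V,t)$ be the mean of $\cM(V,t)$.
Thus $\|g\|_2\le\sqrt q$. Let $h(t,x)$ be the density of $(T,X)$ with respect to the product of
its marginals, and write $\EE_\otimes$ for expectation under that product. Then
\[
I=\EE_\otimes\psi(h),\qquad\psi(h)=h\log h-h+1\ge0 .
\]
Partition the pairs $(t,x)$ into
\[
C_0=\{h\le e\},\qquad C_r=\{2^{r-1}<\log h\le2^r\}\quad(r\ge1),
\]
and let $\pi_r=\Pr[(T,X)\in C_r]$. For $h\ge e$ we have $h\log h\le e\,\psi(h)$. Therefore
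\begin{equation}\label{eq:pi}
\sum_{r\ge1}2^r\pi_r\le6I .
\end{equation}

For $|\rho|<1$, define a new joint law, with expectation $\EE_\rho$, as follows. Draw
$V,X',\omega$ as before. Independently draw a uniform unit vector $w\in\RR^q$ and
$\xi\sim\cN(0,I_d)$, and set
\[
X=\rho\Lambda V^\top w+(I_d-\rho^2\Lambda^2)^{1/2}\xi .
\]
Define $T,T',Z,Z'$ from these variables as before. Two properties hold for every $\rho$.
First, $(X,X',\omega)$ keeps its original law, so $C_r$ still has probability $\pi_r$.
Second, $w$ is independent of $Z'$. Define
\[
F_r(\rho)=\EE_\rho\big[\ip{g(V,T)-g(V,T')}{w}\,\one_{C_r}(T,X)\big].
\]

\begin{lemma}\label{lem:real}
For $|\rho|<1$ we have $|F_r(\rho)|\lesssim\eps\bar\pi_r\sqrt{r+1}$, where
$\bar\pi_r=\max(\pi_r,2^{-r})$.
\end{lemma}
\begin{proof}
Let $U,U'$ be $(\eps,\delta)$-indistinguishable and bounded by $\sqrt q$. Comparing positive
and negative parts gives
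\[
|\EE U-\EE U'|\le(e^\eps-1)\EE|U'|+2\delta\sqrt q\le2\eps(\EE|U'|+1).
\]
Apply this to $U=\ip Zw$ and $U'=\ip{Z'}w$, conditionally on $(V,w,X,X',\omega)$. It gives
\[
|F_r(\rho)|\le2\eps\,\EE_\rho\big[(|\ip{Z'}w|+1)\one_{C_r}\big].
\]
Since $w$ is independent of $Z'$ and $\|Z'\|_2\le\sqrt q$, the spherical cap bound gives
\begin{equation}\label{eq:cap}
\Pr\nolimits_\rho[\,|\ip{Z'}w|>\lambda\,]\le2e^{-\lambda^2/2}.
\end{equation}
Hence the integral of $|\ip{Z'}w|$ over an event of probability at most $\bar\pi_r$ is
$O(\bar\pi_r\sqrt{\log(2/\bar\pi_r)})$.
\end{proof}

\begin{lemma}\label{lem:coef}
On $(-1,1)$, $F_r$ is a power series. For $n\ge1$, its $n$th coefficient is at most
$2\sqrt q\,R_r^n$ in absolute value, where $R_r=e\max(1,2^{r/2}q^{-1/4})$. Moreover,
\begin{equation}\label{eq:der}
\sum_{r\ge0}F_r'(0)=\frac1q\,\EE\ip Z{V\Lambda X}.
\end{equation}
\end{lemma}
\begin{proof}
For a bounded function $\kappa(t,x)$, let
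\[
F^\kappa(\rho)=\EE_t\,\EE_\rho\big[\ip{g(V,t)}w\,\kappa(t,X)\big],
\]
where $t$ has the law of $T$ and is independent of everything else. Given $(V,w,X)$, the
density of $T$ with respect to this law is $h(\cdot,X)$, and that of $T'$ is $1$.
So $F_r=F^\kappa-F^{\kappa'}$, where
\[
\kappa=h\one_{C_r},\qquad\kappa'(t,x)=\Pr[(T,X)\in C_r\mid T'=t,\ X=x].
\]
Neither function depends on $\rho$. Both take values in $[0,e^{2^r}]$ and have
$\EE_\otimes$-mean at most $1$. We bound the coefficients of $F^\kappa$ using only these facts,
so the same bound holds for $F^{\kappa'}$.

Write $\kappa_t=\kappa(t,\cdot)$. By (G1), $F^\kappa(\rho)=\sum_nc_n\rho^n$ with
\[
c_n=\EE_t\,\EE_V\big\langle g(V,t),\ \EE_w[w\,H_{t,n}(V^\top w)]\big\rangle ,
\]
where $H_{t,n}$ is a combination of Hermite polynomials of degree $n$ and
$\|H_{t,n}\|_2\le\|(\kappa_t)_n\|_2$. Let $w'$ be an independent copy of $w$. The vectors
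$V^\top w$ and $V^\top w'$ have correlation $\ip w{w'}$, so (G2) gives
\[
\EE_V\big\|\EE_w[wH_{t,n}(V^\top w)]\big\|_2^2=\EE\ip w{w'}^{n+1}\cdot\|H_{t,n}\|_2^2 .
\]
The moment vanishes for even $n$. For odd $n$ it equals $n!!/(q(q+2)\cdots(q+n-1))$, which
is at most $\min(1,n/q)^{n/2}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cn}
|c_n|\le\sqrt q\,\min(1,n/q)^{n/4}\,\EE_t\|(\kappa_t)_n\|_2 .
\end{equation}
Apply (G3) with $\zeta=\min(1,n2^{-r})$. By Jensen's inequality,
\[
\EE_t\|\kappa_t\|_{1+\zeta}\le(\EE_\otimes\kappa^{1+\zeta})^{1/(1+\zeta)}
\le e^{2^r\zeta}\le e^n .
\]
Therefore
\[
|c_n|\le\sqrt q\,\Big(e\,\min(1,n/q)^{1/4}\max(1,2^r/n)^{1/2}\Big)^n\le\sqrt q\,R_r^n .
\]

Finally, $H_{t,1}(v)=\ip v{\Lambda\,\EE[X\kappa_t(X)]}$ and $\EE ww^\top=I_q/q$. So under the
original law,
\[
F_r'(0)=\tfrac1q\,\EE\big[\ip{g(V,T)-g(V,T')}{V\Lambda X}\one_{C_r}(T,X)\big].
\]
Sum over $r$. The term with $T'$ vanishes, since $X$ is centered and independent of $(V,T')$.
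This proves \eqref{eq:der}.
\end{proof}

\subsection{Completing the proof}

Lemmas~\ref{lem:poly}, \ref{lem:real} and \ref{lem:coef} give
\[
|F_r'(0)|\lesssim\eps\,\bar\pi_rR_r\,(L_0+r)^{3/2}.
\]
By \eqref{eq:pi} and Cauchy--Schwarz, $\sum_r\bar\pi_rR_r\lesssim1+q^{-1/4}\sqrt I$. This handles
the terms with $r\le4L_0$. For larger $r$ we have $\bar\pi_r\le6b2^{-r}$, and these terms add up to
\[
O\Big(\eps b\sum_{r>4L_0}2^{-r/2}r^{3/2}\Big)=O(\eps L_0^{3/2}).
\]
Together with \eqref{eq:der}, this proves \eqref{eq:c1}.

For \eqref{eq:c2}, let $q=1$ and consider $r=0$. We have $(\kappa-1)^2\le2e\,\psi(h)$ pointwise.
Indeed, $\psi''\ge1/e$ on $(0,e]$, and $\psi\ge1$ beyond $e$. Also
$\EE_\otimes(1-\kappa')^2\le1-\pi_0\le3I$. Subtracting a constant does not change the Hermite
components of positive degree. So by \eqref{eq:cn}, every coefficient of $F_0$ with $n\ge1$ is
$O(\sqrt I)$. Lemma~\ref{lem:poly} with $R=1$ gives
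$|F_0'(0)|\lesssim\eps\log(e+\sqrt I/\eps)$. For the other classes, use
$|g(V,T)-g(V,T')|\le4\eps$ and Cauchy--Schwarz:
\[
\sum_{r\ge1}|F_r'(0)|\le4\eps\sqrt{1-\pi_0}\,\sqrt{\EE(V\Lambda X)^2}\le4\eps\sqrt{3Id}.
\]
This proves \eqref{eq:c2}.\qed

\section{Lower bounds}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:sum}}

Condition on $\theta$ and on the indices of all the samples. Write
$S_{uj}=\sqrt{N_{uj}}\,X_{uj}$, where $X_{uj}$ is a fresh standard normal if $N_{uj}=0$. The
vectors $X_u$ are independent and $\cN(0,I_d)$. A Gaussian variable $G$ of user $u$ with index
$j$ equals $\theta_j+X_{uj}/\sqrt{N_{uj}}$ plus a residual, and the residuals are independent
of the vectors $X_u$.

Fix $u$, and let $\omega$ consist of all residuals and of $X_{u'}$ for $u'\ne u$. The summary
is then $T=\tau(X_u,\omega)$. Changing $X_u$ changes only the samples of user $u$, so the
privacy hypothesis of Theorem~\ref{thm:corr} holds. Since the $X_u$ are independent, the
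numbers $I_u=I(X_u;T)$ satisfy
\[
\sum_uI_u\le I(X_1,\dots,X_s;T)\le b .
\]
Let $N_u^*=\max_jN_{uj}$ and $\Lambda_{jj}=(N_{uj}/N_u^*)^{1/2}$, so that
$S_u=\sqrt{N_u^*}\,\Lambda X_u$. By \eqref{eq:c1},
\[
\tfrac1q\EE\ip Z{VS_u}\lesssim\eps L_0^{3/2}\sqrt{N_u^*}\,\big(1+q^{-1/4}\sqrt{I_u}\big).
\]
Now remove the conditioning and average over $u$. The mean of $I_u$ is at most $b/s$, and
\[
\EE N_u^*\le\log\sum_j\EE e^{N_{uj}}\le\log d+(e-1)m/d .
\]
Cauchy--Schwarz gives the first claim. The second follows in the same way from \eqref{eq:c2},
because $I\mapsto\log^2(e+\sqrt I/\eps)$ is concave and $db/s\le1$.\qed

\subsection{Proof of Theorem~\ref{thm:learn}}

We connect the two ends of a packing argument \cite{HT} by the Gaussian rotation of Maurey and
Pisier \cite{Pis}. Let $d=\lfloor k/2\rfloor$ and $\sigma=6000\alpha\le1$. Let $Q_t$ be the
output distribution of the learner when the summary equals $t$. For $y\in\RR^d$ put
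\[
B_y=\{\hat p:\|\hat p-p_y\|_1\le20\alpha\},\qquad
g(y,t)=\text{the projection of }\ \frac1d\log\frac1{2Q_t(B_y)}\ \text{ onto }[0,1].
\]
By pure DP, changing one user changes $g(y,T)$ by at most $\eps/d$.

Let $y,z\sim\cN(0,\sigma^2I_d)$ be independent. For $\phi\in[0,\pi/2]$, draw the data from
$p_\theta$ with $\theta=y\cos\phi+z\sin\phi$, and let $J(\phi)=\EE g(y,T)$.

At $\phi=0$ the data come from $p_y$, so $\EE[1-Q_T(B_y)]\le1/20$. Thus $Q_T(B_y)\ge1/2$ with
probability at least $0.9$, and $J(0)\le0.1$.

At $\phi=\pi/2$ the vector $y$ is independent of $T$. Each $\Phi(y_j)$ has density at most
$\sup_x\varphi(x/\sigma)/(\sigma\varphi(x))=1/\sigma$. For fixed $\hat p$, the event
$\hat p\in B_y$ confines $(\Phi(y_j))_{j\le d}$ to an $\ell_1$ ball of radius $20\alpha d$. Hence
\[
\EE\,Q_T(B_y)\le\frac{(40\alpha d)^d}{d!\,\sigma^d}\le(40e\alpha/\sigma)^d\le e^{-4d}.
\]
By Markov's inequality, $g(y,T)=1$ except with probability $2e^{-3d}\le0.1$. So
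$J(\pi/2)\ge0.9$.

It follows that $J'(\phi)\ge1/2$ for some $\phi$. The vector $v=(z\cos\phi-y\sin\phi)/\sigma$ is
standard normal and independent of $\theta$ and the data. Also $d\theta/d\phi=\sigma v$ and
$y=\theta\cos\phi-\sigma v\sin\phi$. By \eqref{eq:score},
\[
\frac1{2\sigma}\le\frac{J'(\phi)}\sigma=\sum_u\EE\big[g(y,T)\ip v{S_u}\big].
\]
Let $Z$ be a random bit with mean $g(y,T)$. For each $(\theta,v)$, it is $f$-restricted and
$(\eps/d,\eps/d)$-DP. Lemma~\ref{lem:sum} with $q=1$ and $V=v^\top$ yields
\[
\frac1\alpha\lesssim\frac{\eps s}d\,L^{3/2}\sqrt{\ell\,(1+b/s)},
\]
which is the claim.\qed

\subsection{Proof of Theorems~\ref{thm:query} and~\ref{thm:log}(a)}\label{app:query}

Let $d=\min(\lfloor k/2\rfloor,\lfloor(512\alpha)^{-2}\rfloor)\ge1$. Since $m\alpha^2\le1$, we have
$\ell_d\lesssim\ell$. Draw $\theta\sim\cN(0,I_d)$ and $V$ independently, and ask the queries
\[
A_i=\{(j,\operatorname{sign}V_{ij}):j\in[d]\},\qquad i\in[q].
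\]
Let $y$ be the output of the estimator for these sets, and let $a_i(\theta)=p_\theta(A_i)$. Define
\[
W_i=\sum_jV_{ij}\,\partial_ja_i(\theta)=\frac1d\sum_j|V_{ij}|\,\varphi(\theta_j)\ge0 .
\]
Then $\EE W_i=1/(\pi\sqrt2)$ and $\EE W_i^2\le1/(2\pi)$.

Fix a smooth nondecreasing $\chi:\RR\to[-1,1]$ with bounded derivative and with $\chi(x)=x$ for
$|x|\le1/2$. Put
\[
E_i=\frac{y_i-a_i(\theta)}{32\alpha},\qquad Z_i=\chi(E_i).
\]
For each $(\theta,V)$, the vector $Z$ is a function of $y$, so Lemma~\ref{lem:sum} applies to it.

Gaussian integration by parts in $\theta_j$, together with \eqref{eq:score}, gives
\[
\EE[\theta_jZ_i\mid V]=\sum_u\EE[Z_iS_{uj}\mid V]
-\frac1{32\alpha}\,\EE[\chi'(E_i)\,\partial_ja_i(\theta)\mid V].
\]
Multiply by $V_{ij}$, sum over $i$ and $j$, and take expectations:
\begin{equation}\label{eq:fp}
\sum_u\EE\ip Z{VS_u}=\EE\ip Z{V\theta}+\frac1{32\alpha}\sum_i\EE[\chi'(E_i)W_i].
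\end{equation}
The first term is at least $-\EE\|V\theta\|_1\ge-q\sqrt d\ge-q/(512\alpha)$. For a uniform
$i\in[q]$, Markov's inequality gives $\Pr[|E_i|>1/2]\le1/16$. So by Cauchy--Schwarz,
\[
\frac1q\sum_i\EE[\chi'(E_i)W_i]\ge\frac1{\pi\sqrt2}-\frac1{4\sqrt{2\pi}}\ge\frac18 .
\]
Thus the left side of \eqref{eq:fp} is at least $q/(512\alpha)$. The first bound of
Lemma~\ref{lem:sum} now gives Theorem~\ref{thm:query}, and the second gives
Theorem~\ref{thm:log}(a).\qed

\section{Analysis of Algorithm~\ref{alg}}\label{app:alg}

We prove Theorem~\ref{thm:log}(b). The summary consists of $2k^D$ integers, each at most $sm^D$.
The two averages have sensitivities $1/n$ and $2/n$ and use disjoint users, so the algorithm is
$(\eps,0)$-DP.

Direct differentiation gives $P'(a_0)=D/2$, and $|P'|\le D$ and $|P''|\le D^2$ on $[0,1]$.
For $a\in[0,1]$, let $B\sim\mathrm{Bin}(m-1,a)$ and let $U$ be an independent uniform variable on
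$[0,1]$. Then
\[
\mu'(a)=m\,\EE\Big[P\Big(\frac{B+1}m\Big)-P\Big(\frac Bm\Big)\Big]
=\EE\,P'\Big(\frac{B+U}m\Big)\ge\frac D2-D^2\Big(|a-a_0|+\frac2{\sqrt m}\Big).
\]
Since $D\le\sqrt m/16$, we get $\mu'\ge D/4$ on the window $|a-a_0|\le1/(8D)$.

Now let $a=p(A)$ and condition on $a_0$. The estimate $\hat\mu$ is unbiased for $\mu(a)$, and
$\mathrm{Var}\,P(x_u)\le D^2/(4m)$. If $a$ is in the window, then
$|\hat a-a|\le(4/D)|\hat\mu-\mu(a)|$. If it is not, then
$|\hat a-a|\le2|a-a_0|\le16D(a-a_0)^2$. Therefore
\[
\EE|\hat a-a|\le\frac2{\sqrt{mn}}+\frac8{D\eps n}
+16D\Big(\frac1{4mn}+\frac2{\eps^2n^2}\Big).
\]
Take $n\ge C(1/(m\alpha^2)+1/(D\alpha\eps))$ for a large constant $C$. The first two terms add up
to at most $\alpha/2$. The last is $O(D^3\alpha^2/C)$, which is at most $\alpha/2$ because
$\alpha\le D^{-3}$.\qed

\section{Extensions}\label{app:ext}

\subsection{Summaries with secret randomness}

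Let the summary also depend on a random string $\varsigma$ that is independent of the data. The
string is not charged to $b$, the estimator may read it, and privacy is required only after
averaging over it. Theorem~\ref{thm:learn} cannot extend to this model, since the summary could be
the output of a private learner. The bound for queries does extend.

\begin{theorem}
If $\delta\le\eps/q^2$, then Theorem~\ref{thm:query} holds for summaries with secret randomness,
with $b/(\eps s\sqrt q)$ in place of $b/(s\sqrt q)$.
\end{theorem}
\begin{proof}
Include $\varsigma$ in both $T$ and $\omega$. We still have $\sum_uI_u\le b$, so it suffices to
prove \eqref{eq:c1} with $I/\eps$ in place of $I$. The bounds \eqref{eq:pi} and \eqref{eq:cap} and
Lemma~\ref{lem:coef} do not use privacy, and remain valid. The proof of Lemma~\ref{lem:real},
without conditioning on $\varsigma$, now bounds only the sum: $|\sum_rF_r(\rho)|\lesssim\eps$.

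Let $r_0\ge0$ be the least integer with $2^{r_0}\ge I/\eps$. For $r>r_0$ we have
$\pi_r\le6\eps2^{r_0-r}$. Take $\lambda$ to be a large constant times $\sqrt{L_0}$. By
\eqref{eq:cap} and privacy, each of $|\ip Zw|$ and $|\ip{Z'}w|$ exceeds $\lambda$ with probability
at most $2\eps/q^2$. Using $\min(x,x')\le x^{2/3}x'^{1/3}$, we get, for $r>r_0$,
\[
|F_r(\rho)|\lesssim\lambda\pi_r+\sqrt q\,\min(\pi_r,2\eps/q^2)
\lesssim\eps\sqrt{L_0}\;2^{-2(r-r_0)/3}.
\]
Hence $|\sum_{r\le r_0}F_r(\rho)|\lesssim\eps\sqrt{L_0}$. The proof of Lemma~\ref{lem:coef}, applied
to the set $C_0\cup\dots\cup C_{r_0}$, bounds the coefficients of this sum by $2\sqrt qR_{r_0}^n$.
Apply Lemma~\ref{lem:poly} to this sum and to each $F_r$ with $r>r_0$. Since
$R_r\le2^{(r-r_0)/2}R_{r_0}$,
\[
\sum_rF_r'(0)\lesssim\eps\sqrt{L_0}\,R_{r_0}\sum_{i\ge0}2^{-i/6}(L_0+i)
\lesssim\eps L_0^{3/2}\big(1+q^{-1/4}\sqrt{I/\eps}\big).\qedhere
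\]
\end{proof}

In particular, at constant $\eps$, the $\tilde\Omega(k^{3/2})$ bound that follows
Corollary~\ref{cor:q} holds for all randomized summaries.

\subsection{The Gaussian location family}

Suppose each user holds one sample from $\cN(\theta,I_d)$, and a query asks for $\ip v\theta$ for a
unit vector $v$. With the full data, $\tilde O(1/\alpha^2+1/(\alpha\eps))$ samples answer one query
under approximate DP \cite{KV}.

\begin{theorem}
Let $\alpha\le10^{-4}$ and $\delta\le\eps/\sqrt q$. If a deterministic $b$-bit summary of $s$ Gaussian
samples supports $q$ such queries for all $\theta$, then
\[
s=\Omega\left(\frac{\sqrt d}{\alpha\eps}\cdot\frac1{L_0^{3/2}\sqrt{1+b/(s\sqrt q)}}\right).
\]
\end{theorem}
\begin{proof}
Now $S_u$ is the centered sample of user $u$, so Lemma~\ref{lem:sum} holds with $\Lambda=I_d$ and
$\ell_d=1$. In Appendix~\ref{app:query}, let the $i$th query be the normalized $i$th row $V_i$ of $V$.
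Then $W_i=\|V_i\|_2$, so $\EE W_i\ge\sqrt{2d/\pi}$ and $\EE W_i^2=d$. The right side of \eqref{eq:fp}
is therefore at least $q\sqrt d\,(1/(64\alpha)-1)$.
\end{proof}

So if $\alpha\ge\eps$ and $d$ exceeds the logarithmic factors, any summary that keeps the optimal rate
for every single query has $\tilde\Omega(sd)$ bits. Without privacy, the $d$ coordinates of the
sample mean suffice.

\end{document}
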